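\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\tr}{^{\top}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mun}{\mathcal{M}_{\mathrm{union}}}
\newcommand{\CI}{\mathcal{I}_n}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}_n}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}
\title{Multiply Robust Confidence Sets with Arbitrarily Weak Negative Controls: Finite-Sample Validity and Near-Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negative controls can correct for an unmeasured confounder only insofar as they carry information about it, and in applications they may carry very little. For categorical confounders, \citet{shi} gave an estimator of the average treatment effect (ATE) that is asymptotically normal when one of three working models is correct, and efficient when all three are. This guarantee is asymptotic and pointwise. In this paper, we construct a confidence set that, for bounded outcomes, has at least nominal coverage at every sample size on the whole union model, however weak the negative controls are. The protection costs nothing asymptotically. At every nondegenerate law, the expected length of the set is asymptotically no greater than that of the Wald interval of any regular asymptotically linear multiply robust estimator. It can be smaller by an arbitrarily large factor, even when all three models are correct. For three models and level 95\%, it is within a factor 1.8 of the shortest length achievable by any valid procedure, including one tailored to the true law. When the association between the negative controls has a fixed orientation and an unknown small strength $\tau$, the length adapts to the optimal rate $(\tau\sqrt n)^{-1}$ up to a logarithmic factor.
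\end{abstract}

\section{Introduction}
Observational studies seldom record every common cause of treatment and outcome. One remedy uses two auxiliary variables that are related to the missing confounder: a negative control exposure, which has no effect on the outcome, and a negative control outcome, which neither exposure affects. \citet{miao} showed that such a pair identifies the average treatment effect (ATE) under a rank condition. The adjustment inverts the association between the two negative controls, so it is unstable when that association is hard to detect. This is a practical concern. In the vaccine safety study analyzed by \citet{shi}, the two negative control events occurred 45 and 46 times among 46,741 vaccinations.

Semiparametric inference in this setting began with \citet{shi}. Their main result (Theorem~2, extended to polytomous variables in their Theorem~4) gives an estimator that is regular and asymptotically linear (RAL) on the union of three submodels and efficient on their intersection. \citet{cui} obtained a doubly robust estimator from models for two bridge functions, and \citet{kallus} and \citet{ghassami} estimated these functions by machine learning. \citet{zhang} and \citet{bennett} allowed nonunique or ill-posed bridge functions, provided that the target itself is well identified. \citet{chenxie} derived the efficiency bound when the outcome bridge equation is overidentifying.

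These results justify Wald intervals when the ATE is strongly identified. \citet{smucler} showed that Wald intervals are not uniformly valid when the negative controls may be arbitrarily weak, in parallel with the theory of weak instruments \citep{dufour}. They argued that inverting a score test does not repair the problem in general. They gave a valid construction when all variables except possibly the outcome are binary, and left the general case open. We know of no procedure that protects against both weak negative controls and misspecified working models without giving up efficiency.

In this paper, we give such a procedure for categorical negative controls, bounded outcomes and arbitrary covariates. It improves the inference that follows from the theorem of \citet{shi} in three ways.
\begin{enumerate}
\item Coverage holds at every sample size and every law of their union model, to which the submodels of \citet{cui} may be added. The negative controls may be arbitrarily weak, the confounder may have an unknown number of categories, and the working parameters need not be identified.
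\item Local efficiency is replaced by a guarantee at every nondegenerate law. The set is asymptotically no longer than the Wald interval of any RAL estimator on the union, and it is within a constant factor of the best valid set. In particular, the achievable length is governed by the largest efficiency bound among the correct submodels. This can be arbitrarily smaller than the bound for their union.
\item As the negative controls weaken with a fixed orientation, the length grows at the optimal rate up to a logarithmic factor. Without some condition on orientation no valid set shrinks uniformly, even if the negative controls are strong at every covariate value.
\end{enumerate}

The construction borrows several ideas. Inversion of moment tests goes back to \citet{ar} and \citet{sw}. Restricting a nuisance parameter to a preliminary confidence set is due to \citet{bb}, and \citet{robins} and \citet{cz} combined it with an efficient score. \citet{kang} took unions of pretested intervals to allow for invalid instruments. \citet{rw} constructed intervals for a mean that are valid in finite samples and asymptotically efficient. Our lower bounds use the method of \citet{pratt}, as in \citet{ak}, and the mixing argument of \citet{rr}. Our pairwise comparisons over convex classes follow \citet{cailow} and \citet{jn}. The step that reconciles multiple robustness with efficiency is to choose the estimating functions of all submodels jointly, so as to minimize the expected length of the union of their intervals.

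Section~\ref{sec:id} writes the working models as conditional moment restrictions. Section~\ref{sec:cs} defines the confidence set and states its properties. Section~\ref{sec:ex} gives an example in which the gain over the locally efficient estimator is unbounded, and Section~\ref{sec:final} discusses limitations. Proofs are in the Appendix.

\section{Identification and working models}\label{sec:id}
We observe $n\ge3$ independent copies of $O=(Y,A,Z,W,X)$. The treatment $A$ is binary, the negative control exposure $Z$ and outcome $W$ are categorical, and $X$ is a Euclidean vector. The outcome $Y$ and its counterfactuals lie in $[0,1]$. The target is $\Delta=E[Y(1)-Y(0)]$. For a categorical unmeasured confounder $U$, \citet{shi} identify $\Delta$ under four conditions.

\begin{assumption}\label{a1}
$Y(a,z)=Y(a)$ and $W(a,z)=W$ for all $a,z$.
\end{assumption}
\begin{assumption}
$(Z,A)\ind(Y(a),W)\mid(U,X)$ for $a=0,1$.
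\end{assumption}
\begin{assumption}
$Y=Y(A)$, and $f_{az}(X)=P(A=a,Z=z\mid X)>0$ for all $a,z$.
\end{assumption}
\begin{assumption}\label{a4}
The matrices $P(W\mid U,x)$ and $P(U\mid Z,a,x)$ have rank $|U|$ for all $a,x$.
\end{assumption}

Their estimator is defined for $|Z|=|W|=|U|$, and other cases are reduced to this one by coarsening. Our coverage result needs only Assumptions~\ref{a1}--\ref{a4}.

\subsection{Identification through bridge functions}
Let $T_a(x)$ be the $|Z|\times|W|$ table with entries $P(A=a,Z=z,W=w\mid x)$. Let $I_{az}=1(A=a,Z=z)$, and let $y_a(x)$ be the vector with entries $E[I_{az}Y\mid x]$. The summary $v(x)=(T_0,T_1,y_0,y_1)$ lies in the compact convex set $\mathcal V$ on which the tables are nonnegative with total mass one and $0\le y_a\le T_a\mathbf 1$. The law of $W$ given $x$ is $\omega=(T_0+T_1)\tr\mathbf 1$.

Vectors $h_a$ and $q_a$ are \emph{bridge functions} for $v$ if
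\begin{equation}\label{bridge}
T_ah_a=y_a,\qquad T_a\tr q_a=\omega\qquad(a=0,1).
\end{equation}
When they exist, $\omega\tr h_a=q_a\tr T_ah_a=q_a\tr y_a$. Hence
\[
\psi(v)=\omega\tr(h_1-h_0)=q_1\tr y_1-q_0\tr y_0
\]
does not depend on which solutions are used.

Under Assumptions~\ref{a1}--\ref{a4}, Lemma~1 of \citet{shi} shows that $h_a$ exists and that $\Delta=E[\psi(v(X))]$. The vector $q_a$ exists too. Indeed, the table $P(A=a,Z,U\mid x)$ has rank $|U|$, so some combination of its rows equals $P(U\mid x)$. By latent ignorability, the same combination of the rows of $T_a$ equals $\omega\tr$.

Like \citet{shi}, we treat $\Delta$ as a functional of the observed law. Let $\M$ be the set of laws of $O$ for which (\ref{bridge}) is solvable almost surely and $\Delta=E[\psi(v(X))]$ exists and lies in $[-1,1]$. It contains every law satisfying Assumptions~\ref{a1}--\ref{a4}, whatever $|U|$ is and however close the matrices are to losing rank.

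\subsection{Working models as moment restrictions}\label{sec:wm}
Fix reference levels $z_0$ and $w_0$, and let $\Gamma_W$ be the vector of indicators of the other levels of $W$. Put $\mu_{az}(x)=E[\Gamma_W\mid a,z,x]$. Let $\xi_a(x)$ be the matrix with columns $\mu_{az}-\mu_{az_0}$, $z\ne z_0$. It measures the association between the negative controls.

A star marks a working function of $(X;\theta)$. Each submodel below has a residual vector $\rho(O;\theta)$ and an estimating function $\varphi(O;\theta)$.

\begin{itemize}
\item[(i)] Specify probabilities $f^*_{az}$ and row vectors $R_a^*$. The latter model the ratio of the effects of $Z$ on $Y$ and on $W$. The residuals are
\[
I_{az}-f^*_{az},\quad (a,z)\ne(0,z_0);\qquad
\Big(\frac{I_{az}}{f^*_{az}}-\frac{I_{az_0}}{f^*_{az_0}}\Big)(Y-R_a^*\Gamma_W),\quad z\ne z_0.
\]
Take $\varphi=\sum_a(2a-1)\{R_a^*\Gamma_W+1(A=a)(Y-R_a^*\Gamma_W)/\sum_zf^*_{az}\}$.

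\item[(ii)] Specify $f^*_{az}$ and a model $\Xi^*_{az}$ for $\mu_{az}-\mu_{0z_0}$, with $\Xi^*_{0z_0}=0$. For $(a,z)\ne(0,z_0)$, the residuals are
\[
I_{az}-f^*_{az},\qquad
\Big(\frac{I_{az}}{f^*_{az}}-\frac{I_{0z_0}}{f^*_{0z_0}}\Big)\Gamma_W-\Xi^*_{az}.
\]
Take $\varphi=(2A-1)q^*_A(Z)Y$, where $q_a^*$ is the solution of least norm to
\begin{equation}\label{qstar}
\sum_zf^*_{az}q_a^*(z)=1,\qquad
\sum_zf^*_{az}q_a^*(z)\Xi^*_{az}=\sum_{a',z}f^*_{a'z}\Xi^*_{a'z}.
\end{equation}
This $\varphi$ may be unbounded, or undefined, at some values of $\theta$.

\item[(iii)] Specify $\mu^*_{az}$, $R^*_a$ and a model $\beta_a^*$ for $E[Y\mid a,z_0,X]$. Put $h_a^*(W)=\beta_a^*+R_a^*(\Gamma_W-\mu^*_{az_0})$. The residuals are $I_{az}(\Gamma_W-\mu^*_{az})$ and $I_{az}\{Y-h_a^*(W)\}$. Take $\varphi=h_1^*(W)-h_0^*(W)$.

\item[(iv)] Specify $h_a^*$ directly. The residuals are $I_{az}\{Y-h_a^*(W)\}$, and $\varphi$ is as in (iii).

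\item[(v)] Specify $q_a^*$ directly. The residuals are $1(W=w)\{1(A=a)q_a^*(Z)-1\}$, and $\varphi$ is as in (ii).
\end{itemize}

The analyst chooses $J$ submodels of these types, with repetitions allowed. Submodel $j$ has a compact Euclidean parameter set $\Theta_j$ and functions $\rho_j,\varphi_j$. Define
\[
\M_j=\{P\in\M:\ E[\rho_j(O;\theta)\mid X]=0\text{ for some }\theta\in\Theta_j\},\qquad
\Mun=\bigcup_{j=1}^J\M_j.
\]
Types (i), (ii) and (iii) are the three submodels of \citet{shi}. Types (iv) and (v) are those of \citet{cui}.

Throughout, the specified working functions and $1/f^*_{az}$ are bounded, and Lipschitz in $\theta$, uniformly in $x$. We do not require this of the derived function $q^*$ in (ii). Each $\rho_j$ then has at most $d$ coordinates, all bounded by a known constant $H$.

Fix $(x,\theta)$. The conditional means of $\rho_j$ and $\varphi_j$ given $X=x$ are affine functions of $v(x)$, which we denote by $\bar\rho_j(v)$ and $\bar\varphi_j(v)$.

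\begin{lemma}\label{lem:bias}
If $\varphi_j$ is defined at $(x,\theta)$ and $v$ has bridge functions $h_a,q_a$, then
\[
|\bar\varphi_j(v)-\psi(v)|\le C\Big\{1+\sum_a(|h_a|+|q_a|)\Big\}\,|\bar\rho_j(v)|_1 .
\]
Here $C$ depends only on $|Z|$, $|W|$ and a bound at $(x,\theta)$ on the working functions, including $1/f^*$ and $q^*$. In particular, if $P\in\M$ satisfies restriction $j$ at $\theta$ and $\varphi_j(\cdot;\theta)$ is bounded, then $E[\varphi_j(O;\theta)]=\Delta$.
\end{lemma}

\section{Multiply robust confidence sets}\label{sec:cs}

\subsection{Construction}
For a vector function $g$ of the covariates, define
\[
\phi_j(O;\theta,g)=\varphi_j(O;\theta)+g(X)\tr\rho_j(O;\theta).
\]
At a correct pair $(j,\theta)$ this has mean $\Delta$ for every $g$. Coverage will therefore hold for any choice of $g$, and we are free to choose $g$ for length alone.

Fix $\alpha\in(0,1/2]$, and let $\Phi$ be the standard normal distribution function. Put
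\[
\gamma=\frac{\alpha}{3\log n},\qquad \zeta=\Phi^{-1}(1-\alpha/2),\qquad \zeta_n=\Phi^{-1}(1-\alpha/2+\gamma).
\]
Let $m=\lfloor n^{3/4}\rfloor$ and $N=n-m$. Write $\PP_m$, $\PP_N$ and $\PP_n$ for averages over the first $m$, the last $N$ and all observations.

Choose functions $b_1,b_2,\dots$ of $x$, with values in $[-1,1]$, whose span is dense in $L^2$ under every covariate law. Indicators of dyadic cubes will do. Let $\B$ be a set of at most $n^{O(1)}$ functions with values in $[-1,1]$ that includes $b_1,\dots,b_n$. Let $L=L_n$ be integers with $1\le L\le\log n$ that tend to infinity, as slowly as desired.

For a covariance matrix $V$ and $G\sim N(0,V)$, define
\[
\Lambda(V)=E\Big[\max_j\big(G_j+\zeta V_{jj}^{1/2}\big)-\min_j\big(G_j-\zeta V_{jj}^{1/2}\big)\Big].
\]
This is the expected diameter of a union of Wald intervals whose centers have covariance $V$.

\paragraph{Step 1: screening.} Let $\hat\Theta_j$ be the set of $\theta\in\Theta_j$ such that
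\begin{equation}\label{screen}
\max_{b\in\B}\big|\PP_n\{b(X)\rho_j(O;\theta)\}\big|_\infty\le \frac{t}{\sqrt n},\qquad t=H\{2\log(2dn|\B|/\gamma)\}^{1/2}.
\end{equation}
Define $\tilde\Theta_j$ in the same way from $\PP_m$, with threshold $t/\sqrt m$. Let $\tilde\J=\{j:\tilde\Theta_j\ne\emptyset\}$, and pick $\tilde\theta_j\in\tilde\Theta_j$ for each $j\in\tilde\J$.

\paragraph{Step 2: joint adjustment.} Let each $g_j$, $j\in\tilde\J$, range over the functions $\sum_{l\le L}c_lb_l$ whose vector coefficients satisfy $\sum_l|c_l|_1\le L$. Let $\tilde V(g)$ be the covariance matrix of $\{\phi_j(O;\tilde\theta_j,g_j)\}_{j\in\tilde\J}$ under $\PP_m$. Choose $\hat g$ to minimize
\begin{equation}\label{crit}
\Lambda\{\tilde V(g)\}+m^{1/4}\sum_{j\in\tilde\J}\big|\PP_m\,\partial_\theta\phi_j(O;\tilde\theta_j,g_j)\big|.
\end{equation}
Set $\hat g_j=0$ for $j\notin\tilde\J$, and for all $j$ if (\ref{crit}) is undefined. The first term trades the width of each interval against the distance between intervals from different submodels. The second makes intervals from nearby values of $\theta$ nearly coincide.

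\paragraph{Step 3: union.} Let $\hat s_j(\theta)$ be the standard deviation of $\phi_j(O;\theta,\hat g_j)$ under $\PP_N$, and let $B_j(\theta)=\sup_o|\phi_j(o;\theta,\hat g_j)|$. Form the closed interval
\[
\mathcal I_j(\theta)=\PP_N\phi_j(O;\theta,\hat g_j)\ \pm\ \Big\{\frac{\zeta_n\hat s_j(\theta)}{\sqrt N}+\frac{(2+3\zeta_n)B_j(\theta)}{\gamma N}\Big\}.
\]
Take $\mathcal I_j(\theta)=\mathbb R$ if $\varphi_j(\cdot;\theta)$ is unbounded or not everywhere defined. The confidence set is
\[
\CI=[-1,1]\cap\bigcup_{j=1}^J\ \bigcup_{\theta\in\hat\Theta_j}\mathcal I_j(\theta).
\]
All choices are made measurably, and $\diam\emptyset=0$. Should a function of $\CI$ fail to be measurable, read inner probability and outer expectation below.

\subsection{Coverage in finite samples}
\begin{theorem}\label{thm:cov}
For every $n\ge3$ and every $P\in\Mun$, we have $P(\Delta\in\CI)\ge1-\alpha$.
\end{theorem}
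We prove Theorem~\ref{thm:cov} in Appendix~\ref{pf:cov}. Some restriction on the tails of $Y$ is needed for any informative statement of this kind \citep{bs}.

\subsection{Length at a fixed law}
Fix $P\in\Mun$, and let $\J=\{j:P\in\M_j\}$ index the correct submodels.

\begin{assumption}\label{a5}
For each $j\in\J$, restriction $j$ holds at a unique $\theta_j$, which is interior to $\Theta_j$. Near $\theta_j$, the functions $\rho_j$ and $\varphi_j$ and their first two derivatives in $\theta$ are uniformly bounded. The columns of $\dot\rho_j(X)=E[\partial_\theta\rho_j(O;\theta_j)\mid X]$ are linearly independent in $L^2(P)$.
\end{assumption}

\begin{remark}\label{rem:id}
\normalfont Nothing is assumed about the incorrect submodels. If the tables $T_a(X)$ are almost surely invertible, uniqueness and linear independence hold whenever the working functions are parameterized without redundancy. In type (i), for example, $\dot\rho_ju=0$ first forces the derivative of $f^*$ in direction $u$ to vanish. It then forces that of $R^*_a$ to vanish, because $\xi_a$ is invertible. The other types are similar. If only submodels of types (i) and (iii) are correct, $\xi_a(x)$ may pass through a singular matrix as $x$ varies.
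\end{remark}

For $j\in\J$, let $\delta_j(g)=E[\partial_\theta\phi_j(O;\theta_j,g)]$ and
\[
\D_j=\{\phi_j(O;\theta_j,g)-\Delta:\ g\in L^2(P),\ \delta_j(g)=0\}.
\]
Define
\[
\ell(P)=\inf_{D_j\in\D_j,\ j\in\J}\Lambda\big[\operatorname{Cov}\{(D_j)_{j\in\J}\}\big],\qquad
\sigma_j^2=\inf_{D\in\D_j}E[D^2],\qquad \sigma_{\max}=\max_{j\in\J}\sigma_j.
\]

\begin{theorem}\label{thm:len}
Under Assumption~\ref{a5},
\[
\limsup_{n\to\infty}\sqrt n\,E[\diam\CI]\le\ell(P)\le(2\zeta+r_J)\,\sigma_{\max}<\infty,
\]
where $r_J=3\sqrt{3/(2\pi)}$ for $J\le3$ and $r_J=2\sqrt{2\log J}$ otherwise. At a law that satisfies none of the $J$ restrictions, $\CI$ is empty with probability tending to one.
\end{theorem}

To compare $\ell(P)$ with other procedures, we need to perturb $P$ within each correct submodel. The next condition allows this. We call $P$ \emph{nondegenerate} if it satisfies Assumptions~\ref{a5} and~\ref{a6}.

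\begin{assumption}\label{a6}
$|Z|=|W|$ and $|\Delta|<1$. The matrices $T_0(X)$, $T_1(X)$ and $\Sigma_j(X)=\operatorname{Var}\{\rho_j(O;\theta_j)\mid X\}$, $j\in\J$, have bounded inverses.
\end{assumption}

These bounds may depend on $P$, and the procedure does not use them. At a nondegenerate law, $\D_j$ is the set of influence functions of $\Delta$ in $\M_j$, and $\sigma_j^2$ is the efficiency bound in $\M_j$ alone.

\begin{theorem}\label{thm:opt}
Let $P\in\Mun$ be nondegenerate.
\begin{itemize}
\item[(a)] If an estimator is RAL at $P$ relative to $\Mun$, with asymptotic variance $\sigma^2$, then $\ell(P)\le2\zeta\sigma$.
\item[(b)] Let $\mathcal C_n$ be any jointly measurable confidence sets with $\liminf_n\inf_{Q\in\Mun}Q\{\Delta(Q)\in\mathcal C_n\}\ge1-\alpha$. With $\zeta'=\Phi^{-1}(1-\alpha)$ and $\Leb$ denoting Lebesgue measure,
\[
\liminf_{n\to\infty}\sqrt n\,E_P[\Leb(\mathcal C_n)]\ge2\{(1-\alpha)\zeta'+\Phi'(\zeta')\}\,\sigma_{\max}.
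\]
\end{itemize}
\end{theorem}

Theorems~\ref{thm:len} and~\ref{thm:opt} are proved in Appendices~\ref{pf:len} and~\ref{pf:opt}. Part (a) shows that $\CI$ is asymptotically no longer than the Wald interval of \citet{shi}, whichever of their submodels are correct. With types (iv) and (v), the same holds for the interval of \citet{cui}.

Part (b) applies to irregular procedures as well. For $J=3$ and $\alpha=0.05$, the upper bound in Theorem~\ref{thm:len} is at most $5.993\,\sigma_{\max}$, and the lower bound is at least $3.331\,\sigma_{\max}$. The ratio of these constants is below $1.8$. When exactly one submodel is correct, $\ell(P)=2\zeta\sigma_{\max}$ and the ratio is below $1.18$.

\subsection{Length under weak negative controls}
We now allow the law to change with $n$. Take the three submodels of \citet{shi}, with $|Z|=|W|$. Fix $c_0>0$. For $\tau\in(0,1]$, let $\M(\tau)$ be the set of laws in $\Mun$ such that $f_{az}(X)\ge c_0$ and, for some orthogonal matrices $\Omega_0,\Omega_1$,
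\begin{equation}\label{strength}
u\tr\Omega_a\xi_a(X)u\ge\tau|u|^2\quad\text{for all $u$ and $a$, almost surely.}
\end{equation}
For binary negative controls, (\ref{strength}) says that $\xi_a(x)$ keeps one sign in each arm and has magnitude at least $\tau$. The analyst knows neither $\tau$ nor $\Omega_a$.

\begin{theorem}\label{thm:weak}
\mbox{}
\begin{itemize}
\item[(a)] Suppose that $q^*$ in (ii) is also bounded, and Lipschitz on $\Theta_2$, uniformly in $x$. There are a choice of $\B$ and a constant $C$, neither depending on $\tau$, such that for all $n\ge3$ and $\tau\in(0,1]$,
\[
\sup_{P\in\M(\tau)}E[\diam\CI]\le C\,(\tau^{-1}+L_n)\sqrt{\frac{\log n}{n}}.
\]
\end{itemize}
For the next two parts, let $Z$ and $W$ be binary and $c_0\le1/4$. Suppose that the working model (i) contains $f^*_{az}=1/4$ and $R_a^*=aR$ for all $|R|\le1/2$. Let $\mathcal C_n$ be jointly measurable, with coverage at least $1-\alpha$ at every law in $\M_1$ that satisfies Assumptions~\ref{a1}--\ref{a4}.
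\begin{itemize}
\item[(b)] For each $\tau\le1/8$, some $P\in\M(\tau)$ has $E_P[\Leb(\mathcal C_n)]\ge\frac1{64}\min\{1,(2\tau\sqrt n)^{-1}\}$.
\item[(c)] For any atomless covariate law and any $n$, some $P\in\M_1$ with that covariate law and with $|\xi_a(X)|\ge1/8$ has $E_P[\Leb(\mathcal C_n)]\ge3/128$.
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm:weak} in Appendix~\ref{pf:weak}. Theorems~\ref{thm:cov}--\ref{thm:opt} hold for the choice of $\B$ in part (a), so a single procedure has all the stated properties. For $\tau\le1/L_n$, the bounds in (a) and (b) differ by a factor of order at most $\sqrt{\log n}$, since $\diam\CI\le2$. Part (c) shows that (\ref{strength}) cannot be replaced by a lower bound on $|\xi_a(X)|$.

\section{An example with weak negative controls in a subpopulation}\label{sec:ex}
Let all variables be binary, with $P(X=1)=\epsilon^2$, and let $U$ be a fair coin independent of $X$. Given $(U,X)$, let $A$, $Z$, $W$ and $Y(a)$ be independent, with
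\[
P(A=U\mid U,X)=\tfrac34,\qquad P(Z=U\mid U,X)=P(W=U\mid U,X)=\tfrac12(1+s_X),
\]
and $E[Y(a)\mid U,X]=\frac14+\frac12U$. Take $s_0=1/2$ and $s_1=\epsilon$. Conditioning on $U$ shows that the bridge functions are
\[
h_a=\frac12+\frac{2W-1}{4s_X},\qquad q_a=\frac83-\frac{4(2a-1)(2Z-1)}{3s_X}.
\]
In each of (i)--(iii), let every free coordinate of the working functions equal its true value plus an unknown constant that does not depend on $x$. Let the constants range over a small cube around zero. All three submodels are correct, and the law is nondegenerate for each small $\epsilon>0$.

By their Theorem~2, the estimator of \citet{shi} has the nonparametric efficient influence function at this law. In the form given by \citet[Theorem~3.1]{cui}, it is
\[
(2A-1)q_A(Z)\{Y-h_A(W)\}+h_1(W)-h_0(W)-\Delta.
\]
On $\{X=1\}$, its magnitude is $\{1+o(1)\}/(3\epsilon^2)$ as $\epsilon\to0$. Its standard deviation is therefore $\{1+o(1)\}/(3\epsilon)$.

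In contrast, each $\sigma_j$ stays bounded. On $\{X=1\}$ we have $|\varphi_j|=O(1/\epsilon)$, so $E[\varphi_j^2]=O(1)$. Next, $E[\partial_\theta\varphi_j]=O(1)$. For $j=1,3$, this holds because $|\partial_\theta\varphi_j|=O(1/\epsilon)$ on $\{X=1\}$. For $j=2$, note that $q_a^*$ solves the second equation of (\ref{bridge}) for the tables built from $f^*$, $\Xi^*$ and the true $\mu_{0z_0}$. Differentiating that equation gives $T_a\tr\partial_\theta q_a^*=O(1/\epsilon)$. Hence
\[
E[\partial_\theta\varphi_2\mid X=1]=\sum_a(2a-1)h_a\tr T_a\tr\partial_\theta q_a^*=O(\epsilon^{-2}),
\]
and this stratum has probability $\epsilon^2$.

Finally, $\dot\rho_j(0)$ does not depend on $\epsilon$, and it has full column rank by the argument of Remark~\ref{rem:id}. Thus $\delta_j(g)=0$ has a solution of size $O(1)$ supported on $\{X=0\}$. It follows that $\sigma_j=O(1)$ and $\ell(P)=O(1)$.

The locally efficient Wald interval is therefore asymptotically longer than $\CI$ by a factor of order at least $1/\epsilon$. This is consistent with the efficiency bound, which constrains regular point estimators rather than confidence sets.

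\section{Final remarks}\label{sec:final}
We have shown that multiply robust inference with categorical negative controls can be made valid in finite samples and under weak identification, at no asymptotic cost in length. The resulting set is close to optimal at every nondegenerate law. It also reveals, by becoming empty in large samples, when all working models are wrong.

Several limitations remain. The improvement concerns confidence sets, and we do not claim that the midpoint of $\CI$ is a regular estimator. The working models are parametric, so the nonparametric problem posed by \citet{smucler} is not settled here. Theorem~\ref{thm:weak}(a) needs a bounded $q^*$ and leaves a logarithmic gap. Computing $\CI$ requires global optimization over each $\Theta_j$, and the set $\B$ in Theorem~\ref{thm:weak}(a) is large. We have not optimized the finite-sample constants or studied the procedure numerically.

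\appendix
\section{Proofs}
Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{Proof of Lemma~\ref{lem:bias}}
Write $E_v$ for the conditional mean given $X=x$ under summary $v$, and let $e=|\bar\rho_j(v)|_1$. For any vectors $h_a^*$ and $q_a^*$, equation (\ref{bridge}) gives
\begin{equation}\label{ident}
\omega\tr(h_a^*-h_a)=q_a\tr(T_ah_a^*-y_a),\qquad
y_a\tr(q_a^*-q_a)=h_a\tr(T_a\tr q_a^*-\omega).
\end{equation}
In types (iii) and (iv), the coordinates of $y_a-T_ah_a^*$ are coordinates of $\bar\rho_j(v)$. In type (v), those of $T_a\tr q_a^*-\omega$ are. So (\ref{ident}) proves these three cases.

In types (i) and (ii), $E_v[I_{az}]=f^*_{az}+O(e)$ for all $(a,z)$. This includes the omitted cell, because both sets of probabilities sum to one.

For type (i), put $\nu_a=E_v[I_{az_0}(Y-R_a^*\Gamma_W)]/f^*_{az_0}$, which is bounded, and let $h_a^*=\nu_a+R_a^*\Gamma_W$. The residuals give
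\[
E_v[I_{az}(Y-R_a^*\Gamma_W)]=f^*_{az}\nu_a+O(e).
\]
Hence $T_ah_a^*-y_a=O(e)$ and $\bar\varphi_j(v)=\omega\tr(h_1^*-h_0^*)+O(e)$. Now apply the first identity in (\ref{ident}).

For type (ii), put $\nu=E_v[I_{0z_0}\Gamma_W]/f^*_{0z_0}$. The residuals give $E_v[I_{az}\Gamma_W]=f^*_{az}(\nu+\Xi^*_{az})+O(e)$. By (\ref{qstar}),
\[
E_v[1(A=a)q_a^*(Z)]=1+O(e),\qquad E_v[1(A=a)q_a^*(Z)\Gamma_W]=E_v[\Gamma_W]+O(e).
\]
Thus $T_a\tr q_a^*-\omega=O(e)$, and the second identity in (\ref{ident}) applies. The last claim of the lemma follows by taking $e=0$ and averaging over $X$.\qed

\subsection{Proof of Theorem~\ref{thm:cov}}\label{pf:cov}
Let restriction $j$ hold at $\theta$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{retain}
P(\theta\notin\hat\Theta_j)\le2d|\B|e^{-t^2/(2H^2)}=\gamma/n.
\end{equation}
The same bound holds for $\tilde\Theta_j$. It remains to show that $\mathcal I_j(\theta)$ misses $\Delta$ with probability at most $\alpha-\gamma$. We may assume that $\varphi_j(\cdot;\theta)$ is bounded.

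Condition on the first $m$ observations. The last $N$ values of $\phi=\phi_j(O;\theta,\hat g_j)$ are independent and identically distributed, with $|\phi|\le B=B_j(\theta)$. By Lemma~\ref{lem:bias}, their mean is $\Delta$. Let $s$ be their standard deviation. If $s=0$ there is nothing to prove, so assume $s>0$.

We use the mean central limit theorem of \citet{goldstein}. It states that the $L^1$ Wasserstein distance between a standardized sum of $N$ such variables and $N(0,1)$ is at most $E|\phi-\Delta|^3/(s^3\sqrt N)$. Since $E|\phi-\Delta|^3\le2Bs^2$, we can couple $S=\sqrt N(\PP_N\phi-\Delta)$ with $G\sim N(0,1)$ so that $E|S-sG|\le2B/\sqrt N$.

Write $\hat s=\hat s_j(\theta)$. We have $\hat s^2=\PP_N(\phi-\Delta)^2-S^2/N$ and $E(\phi-\Delta)^4\le4B^2s^2$. Therefore
\[
E|\hat s-s|\le\frac{E|\hat s^2-s^2|}{s}\le\frac{2B}{\sqrt N}+\frac sN\le\frac{3B}{\sqrt N}.
\]
If $\Delta\notin\mathcal I_j(\theta)$, then either $|G|>\zeta_n$ or
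\[
|S-sG|+\zeta_n|\hat s-s|>\frac{(2+3\zeta_n)B}{\gamma\sqrt N}.
\]
The first event has probability $\alpha-2\gamma$. By Markov's inequality, the second has probability at most $\gamma$.\qed

\subsection{Proof of Theorem~\ref{thm:len}}\label{pf:len}
We use the following consequence of Hoeffding's inequality and a union bound over a $1/n$-net. Consider $n^{O(1)}$ functions $F(O;\theta)$ that are uniformly bounded and uniformly Lipschitz on a fixed bounded parameter set. For $n'\in\{m,N,n\}$, outside an event of probability $1/n$,
\begin{equation}\label{dev}
\max_F\sup_\theta|\PP_{n'}F-E[F]|\le C\varepsilon_{n'},\qquad \varepsilon_{n'}=(\log n/n')^{1/2}.
\end{equation}
The constant does not depend on the law. We work on the event that the finitely many instances of (\ref{dev}) used below hold, and that both screens retain every $\theta_j$, $j\in\J$. By (\ref{retain}), its complement has probability $O(1/n)$. As $\diam\CI\le2$, the complement contributes $o(1)$ to $\sqrt nE[\diam\CI]$. All $o(1)$ terms below have deterministic bounds.

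\paragraph{Localization.} If restriction $j$ fails at $\theta$, then $E[b_l\rho_j(O;\theta)]\ne0$ for some $l$, because the span of the $b_l$ is dense. For the same reason, when $j\in\J$ the kernels of the matrices $E[b_l\dot\rho_j]$ have trivial intersection. Finitely many of these matrices therefore stack to a matrix of full column rank.

Apply Taylor's theorem near $\theta_j$, and continuity and compactness elsewhere. This gives $l_0$ and $c>0$ such that, for all $\theta\in\Theta_j$,
\[
\max_{l\le l_0}\big|E[b_l\rho_j(O;\theta)]\big|_\infty\ge
\begin{cases}c&j\notin\J,\\ c|\theta-\theta_j|&j\in\J.\end{cases}
\]
Combine this with (\ref{screen}) and (\ref{dev}). For large $n$, both screens reject every incorrect submodel entirely. This proves the last assertion of the theorem. It also gives $\tilde\J=\J$ and, for $j\in\J$,
\begin{equation}\label{loc}
|\tilde\theta_j-\theta_j|\le C\varepsilon_m,\qquad \sup_{\theta\in\hat\Theta_j}|\theta-\theta_j|\le C\varepsilon_n.
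\end{equation}

\paragraph{The adjustment.} The map $g\mapsto\delta_j(g)=E[\partial_\theta\varphi_j]+E[g\tr\dot\rho_j]$ is affine and continuous on $L^2$. By the rank property above, its linear part is already surjective on combinations of $b_1,\dots,b_{l_0}$. Hence $\D_j$ is nonempty and $\sigma_{\max}<\infty$.

Moreover, every $g\in L^2$ with $\delta_j(g)=0$ is a limit of finite combinations of the $b_l$ that satisfy $\delta_j=0$ exactly. To see this, approximate $g$ by finite combinations, and remove the vanishing error in $\delta_j$ with a vanishing combination of $b_1,\dots,b_{l_0}$. Each fixed finite combination is allowed in Step 2 once $n$ is large.

Let $V(g)$ be the covariance matrix of $\{\phi_j(O;\theta_j,g_j)\}_{j\in\J}$. The entries of $\tilde V(g)$, and the derivatives in (\ref{crit}), are polynomials of degree at most two in the coefficients of $g$. By (\ref{dev}) and (\ref{loc}), they differ from $V(g)$ and $\delta_j(g_j)$ by at most $CL^2\varepsilon_m$, uniformly over the allowed $g$.

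The inequality $\|V^{1/2}-V'^{1/2}\|\le\|V-V'\|^{1/2}$ for positive semidefinite matrices gives $|\Lambda(V)-\Lambda(V')|\le C\|V-V'\|^{1/2}$. Since $m^{1/4}L^2\varepsilon_m\to0$, criterion (\ref{crit}) is uniformly within $o(1)$ of its population version. Comparing $\hat g$ with the finite combinations above yields
\begin{equation}\label{train}
\Lambda\{V(\hat g)\}+m^{1/4}\sum_{j\in\J}|\delta_j(\hat g_j)|\le\ell(P)+o(1).
\end{equation}
Thus $|\delta_j(\hat g_j)|\le Cm^{-1/4}$. Also $V(\hat g)$ is bounded, because $\Lambda(V)\ge2\zeta V_{jj}^{1/2}$ for every $j$.

\paragraph{The union.} For $\theta\in\hat\Theta_j$, Taylor's theorem, (\ref{dev}) and (\ref{loc}) give
\[
\big|\PP_N\phi_j(O;\theta,\hat g_j)-\PP_N\phi_j(O;\theta_j,\hat g_j)\big|
\le C(m^{-1/4}+L\varepsilon_N)\varepsilon_n+CL\varepsilon_n^2=o(n^{-1/2}).
\]
Likewise $|\hat s_j(\theta)^2-V_{jj}(\hat g)|\le CL^2\varepsilon_N$. In addition, $B_j(\theta)/(\gamma N)\le CL\log n/n$ and $\zeta_n\to\zeta$. Put $S_j(g)=\sqrt N\{\PP_N\phi_j(O;\theta_j,g_j)-\Delta\}$ and
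\[
F_n(g)=\max_{j\in\J}\{S_j(g)+\zeta V_{jj}(g)^{1/2}\}-\min_{j\in\J}\{S_j(g)-\zeta V_{jj}(g)^{1/2}\}\ge0.
\]
Then $\sqrt N\diam\CI\le F_n(\hat g)+o(1)$.

Take any deterministic sequence of allowed $g$ with $V(g)$ bounded. The summands of $S(g)$ are centered and bounded by $CL=o(\sqrt N)$. Along any subsequence on which $V(g)$ converges, the Lindeberg theorem gives a normal limit for $S(g)$. Bounded second moments make $F_n(g)$ uniformly integrable. Hence $E[F_n(g)]-\Lambda\{V(g)\}\to0$, uniformly over the allowed $g$ with $\Lambda\{V(g)\}\le\ell(P)+1$. Since $\hat g$ is independent of the last $N$ observations, (\ref{train}) proves the first inequality of the theorem.

\paragraph{The bound on $\ell(P)$.} Fix $\sigma>\sigma_{\max}$, and choose $D_j\in\D_j$ with $\|D_j\|_2\le\sigma$. For their covariance matrix,
\[
\Lambda\le2\zeta\sigma+E[\max_jG_j-\min_jG_j].
\]
The Gaussian maximal inequality bounds the last term by $2\sigma\sqrt{2\log J}$.

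If $J\le3$, repeat indices so that there are three. The range of three numbers is half the sum of their pairwise distances. Also
\[
\sum_{i<j}\|D_i-D_j\|_2^2=3\sum_j\|D_j\|_2^2-\Big\|\sum_jD_j\Big\|_2^2\le9\sigma^2.
\]
By the Cauchy--Schwarz inequality, the expected range is at most $\frac12\sqrt{2/\pi}\cdot3\sqrt3\,\sigma=r_3\sigma$. Let $\sigma\downarrow\sigma_{\max}$.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{pf:opt}
Fix $j\in\J$ and drop the subscript from $\rho_j,\varphi_j,\dot\rho_j,\Sigma_j,\delta_j$. Functions are evaluated at $\theta_j$ unless stated otherwise. The tangent calculation is the usual one for conditional moment models \citep{chamberlain,bn}. We give it in full to check that the paths remain in $\M_j$.

\paragraph{Paths.} Call $(S,u)$ \emph{admissible} if $S(O)$ is bounded, $E[S]=0$, and $E[S\rho\mid X]+\dot\rho(X)u=0$. For such a pair, put $\rho_t=\rho(O;\theta_j+tu)$, where $t$ now denotes a small real parameter. Define
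\[
\frac{dQ_t}{dP}=1+tS+a_t(X)\tr\rho,\qquad a_t=-E[\rho_t\rho\tr\mid X]^{-1}E[(1+tS)\rho_t\mid X].
\]
The matrix being inverted is $\Sigma+O(t)$. The vector that follows it is $O(t^2)$, by admissibility. Both bounds are uniform in $X$. So, for small $|t|$, $Q_t$ is a probability law with density $1+tS+O(t^2)$. By construction, $E_{Q_t}[\rho_t\mid X]=0$.

The tables $T_a(X)$ change by $O(t)$ and remain invertible. Lemma~\ref{lem:bias} then gives
\begin{equation}\label{deriv}
\Delta(Q_t)=E_{Q_t}[\varphi(O;\theta_j+tu)]=\Delta+t\{E[\varphi S]+E[\partial_\theta\varphi]u\}+O(t^2).
\end{equation}
This is continuous in $t$ and lies in $(-1,1)$ for small $|t|$. Thus $Q_t\in\M_j$. For $D=\varphi-\Delta+g\tr\rho$, admissibility gives
\begin{equation}\label{grad}
E[DS]=E[\varphi S]+E[\partial_\theta\varphi]u-\delta(g)u.
\end{equation}

\paragraph{Part (a).} Let $D$ be the influence function of the estimator. By regularity and Le Cam's third lemma, $E[DS]$ equals the derivative in (\ref{deriv}) for every admissible pair.

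The map $\Pi F=F-E[F]-E[F\rho\tr\mid X]\Sigma^{-1}\rho$ is an orthogonal projection in $L^2(P)$. For bounded $F$, the pair $(\Pi F,0)$ is admissible. So $D-\varphi$ is orthogonal to every such $\Pi F$, which implies $\Pi(D-\varphi)=0$. Hence $D=\varphi-\Delta+g\tr\rho$ for some $g\in L^2$.

For each $u$, the pair $(-\rho\tr\Sigma^{-1}\dot\rho u,\,u)$ is admissible. Equation (\ref{grad}) therefore gives $\delta(g)=0$, so $D\in\D_j$. This holds for every $j\in\J$. Taking all $D_j$ equal to $D$ in the definition of $\ell(P)$ gives $\ell(P)\le2\zeta\sigma$.

\paragraph{Part (b).} Choose $j$ with $\sigma_j=\sigma_{\max}$, which we may assume is positive. Put
\[
g_u=-\Sigma^{-1}\{E[\rho\varphi\mid X]+\dot\rho u\}.
\]
The matrix $E[\dot\rho\tr\Sigma^{-1}\dot\rho]$ is invertible by Assumption~\ref{a5}, so some $u$ solves $\delta(g_u)=0$. Then $S=\varphi-\Delta+g_u\tr\rho$ is a bounded element of $\D_j$, and $(S,u)$ is admissible. By (\ref{grad}), $E[DS]=E[S^2]$ for all $D\in\D_j$. Hence $E[S^2]=\sigma_j^2$, and the derivative in (\ref{deriv}) equals $\sigma_j^2$.

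Fix $s\in\mathbb R$. For large $n$ there is $t_n$ with $\Delta(Q_{t_n})=\Delta+s/\sqrt n$ and $\sqrt n\,t_n\to s/\sigma_j^2$. Under $P^n$, the log likelihood ratio of $Q_{t_n}^n$ to $P^n$ converges in law to $N\{-s^2/(2\sigma_j^2),s^2/\sigma_j^2\}$. The event $\{\Delta+s/\sqrt n\in\mathcal C_n\}$ has probability at least $1-\alpha-o(1)$ under $Q_{t_n}^n$. The Neyman--Pearson lemma therefore gives
\[
\liminf_nP(\Delta+s/\sqrt n\in\mathcal C_n)\ge\Phi(\zeta'-|s|/\sigma_j).
\]
By Fubini's theorem, $\sqrt nE_P[\Leb(\mathcal C_n)]$ is the integral over $s$ of the probability on the left. Fatou's lemma bounds its limit inferior below by
\[
2\sigma_j\int_{-\infty}^{\zeta'}\Phi(s)\,ds=2\sigma_j\{(1-\alpha)\zeta'+\Phi'(\zeta')\}.
\]
This is the stated bound.\qed

\subsection{Proof of Theorem~\ref{thm:weak}}\label{pf:weak}
\paragraph{Part (a).} Since $\diam\CI\le2$, we may assume that $n$ is large and $\tau\ge n^{-1/2}$. After rounding down, we may also assume that $\tau$ is a power of $1/2$. Fix $1/n$-nets of each $\Theta_j$ and of the orthogonal group. All have polynomial size.

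We first cover $\M(\tau)$ by polynomially many convex classes. For $v\in\mathcal V$, let $f(v)$, $\mu(v)$ and $\xi_a(v)$ be the quantities determined by its tables. Let $\xi_a(v;f^*)$ be computed like $\xi_a(v)$, but with $f^*_{az}$ in the denominators of the conditional probabilities. It is linear in $v$. Let $C_1$ be a large constant.
\begin{itemize}
\item For a net point of $\Theta_1$ or $\Theta_2$ and net matrices $\Omega_0,\Omega_1$, let $\K(x)$ consist of those $v\in\mathcal V$ with $|f(v)-f^*(x)|_\infty\le C_1/n$ and $u\tr\Omega_a\xi_a(v;f^*)u\ge\tau|u|^2/2$ for all $u,a$.
\item For a net point of $\Theta_3$, let $\K(x)$ consist of those $v\in\mathcal V$ with $f_{az}(v)\ge c_0$ and $|\mu(v)-\mu^*(x)|_\infty\le C_1/n$. Set $\K(x)=\emptyset$ if either of the matrices $\xi_a$ implied by $\mu^*(x)$ has a singular value below $\tau/2$.
\end{itemize}
These sets are compact and convex. In the second case, the constraints become linear after multiplication by $f_{az}(v)$. Every $P\in\M(\tau)$ satisfies $v(X)\in\K(X)$ almost surely for one of these maps $\K$.

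Every $v\in\K(x)$ has $f_{az}(v)\ge c$, and the singular values of $\xi_a(v)$ are at least $\tau/4$. Given $T_ah=y$, divide row $z$ by $f_{az}(v)$ and subtract the divided row $z_0$. This determines the contrasts $h(w)-h(w_0)$ through $\xi_a(v)\tr$, and row $z_0$ then determines $h(w_0)$. Hence $\|T_a^{-1}\|\le C/\tau$, and both bridge functions have norm at most $C/\tau$.

Write $\eta=(j,\theta)$. For net points $\eta,\eta'$ and $v\in\K(x)$, Lemma~\ref{lem:bias} gives
\[
\bar\varphi_\eta(v)-\bar\varphi_{\eta'}(v)\le\frac C\tau\max_{|g|_\infty\le1,\ |g'|_\infty\le1}\{g\tr\bar\rho_\eta(v)+(g')\tr\bar\rho_{\eta'}(v)\}.
\]
All terms other than the maximum are affine in $v$ and in $(g,g')$ separately. By the minimax theorem, a single pair $g(x),g'(x)$ in these cubes satisfies
\begin{equation}\label{dual}
\bar\varphi_\eta(v)-\bar\varphi_{\eta'}(v)\le\frac C\tau\{g(x)\tr\bar\rho_\eta(v)+g'(x)\tr\bar\rho_{\eta'}(v)\}\quad\text{for all }v\in\K(x).
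\end{equation}
The pairs with this property form a nonempty compact convex set that depends measurably on $x$. We take its element of least norm, which is measurable. Let $\B$ consist of $b_1,\dots,b_n$ and the coordinates of these functions, over all $\eta,\eta',\K$ and all the dyadic values of $\tau$. It has polynomial size.

Now let $P\in\M(\tau)$, and let $\eta_0$ be a correct pair. By (\ref{screen}) and (\ref{dev}), outside an event of probability $O(1/n)$, every retained $\eta$ satisfies
\[
\max_{b\in\B}|E[b\rho_\eta]|_\infty\le C\varepsilon_n.
\]
For $\eta_0$, the left side is zero. Moving to nearest net points changes these moments, and the means of $\varphi$, by $O(1/n)$. Apply (\ref{dual}) to the two net points in both orders, with $v=v(X)$, and take expectations. This gives $|E[\varphi_\eta]-\Delta|\le C\varepsilon_n/\tau$.

By (\ref{dev}) again, $|\PP_N\varphi_\eta-E[\varphi_\eta]|\le C\varepsilon_n$ and $|\PP_N(\hat g_j\tr\rho_\eta)|\le CL\varepsilon_n$. The half-width of each interval is at most $CL(n^{-1/2}+\log n/n)$. Every retained interval therefore lies within $C(\tau^{-1}+L)\varepsilon_n$ of $\Delta$, which proves (a).

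\paragraph{A family of causal laws.} Fix a covariate law, functions $\mu_{az}(x)\in[1/4,3/4]$ with $\mu_{a1}\ne\mu_{a0}$, and $|R|\le1/2$. Let $f_{az}=1/4$, and let $U$ be binary with $P(U=1\mid a,z,x)=2\mu_{az}(x)-1/2$. Given $U$, generate $(Y(a),W)$ independently of $(A,Z,X)$, with $P(W=U\mid U)=3/4$ and
\[
P\{Y(a)=y,W=w\mid U\}=\tfrac12P(W=w\mid U)+\tfrac18(2y-1)aR(2U-1),\qquad y\in\{0,1\}.
\]
These probabilities are positive, and Assumptions~\ref{a1}--\ref{a4} hold. The observed law $Q_R$ has $P(W=1\mid a,z,x)=\mu_{az}(x)$ and
\begin{equation}\label{fam}
Q_R(y,w\mid a,z,x)=\tfrac12P(W=w\mid a,z,x)+\tfrac12(2y-1)aR\{\mu_{az}(x)-\tfrac12\}.
\end{equation}
Its outcome bridge is $h_a=\frac12+aR(W-\frac12)$. Hence $Q_R\in\M_1$ and $\Delta(Q_R)=R(E[W]-\frac12)$. In both remaining parts we take $\mu_{0z}=\frac14+\frac z8$.

\paragraph{Part (b).} Take $\mu_{1z}=\frac12+\tau z$. Then $Q_R\in\M(\tau)$ and $\Delta(Q_R)=R(\tau/4-3/32)$. By (\ref{fam}), $\chi^2(Q_R,Q_0)\le2R^2\tau^2$.

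Put $r=\frac12\min\{1,(2\tau\sqrt n)^{-1}\}$. For $|R|\le r$, the total variation distance between $Q_R^n$ and $Q_0^n$ is at most $\frac12(e^{1/8}-1)^{1/2}<\frac14$. Hence
\[
Q_0\{\Delta(Q_R)\in\mathcal C_n\}\ge1-\alpha-\tfrac14\ge\tfrac14.
\]
The values $\Delta(Q_R)$, $|R|\le r$, fill an interval of length at least $r/8$. Integrating over it gives $E_{Q_0}[\Leb(\mathcal C_n)]\ge r/32$.

\paragraph{Part (c).} Divide the covariate space into $4n^2$ cells of equal probability, and divide each cell into two halves of equal probability. Give each cell an independent fair sign. Let $\kappa(x)$ equal that sign on the first half of the cell and its negative on the second half. Take $\mu_{1z}(x)=\frac12+\kappa(x)z/4$. For every choice of signs, $|\xi_a|\ge1/8$ and $\Delta(Q_R)=-3R/32$.

Let $\bar Q_R$ be the law of the sample averaged over the signs. With probability at least $3/4$, the covariates fall in distinct cells. Given such covariates, the values $\kappa(X_i)$ are independent fair signs. Since (\ref{fam}) is affine in $\mu$, averaging replaces $\mu_{1z}$ by $1/2$, and the resulting conditional law does not depend on $R$.

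Thus $\bar Q_R$ and $\bar Q_0$ are within total variation distance $1/4$. As in (b), $\bar Q_0(-3R/32\in\mathcal C_n)\ge1/4$ for all $|R|\le1/2$. Integration gives $E_{\bar Q_0}[\Leb(\mathcal C_n)]\ge3/128$. The same bound therefore holds for at least one choice of signs.\qed

\end{document}
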